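\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\mV}{\mathbf{V}}\newcommand{\mL}{\mathbf{L}}\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mJ}{\mathbf{J}}\newcommand{\mK}{\mathbf{K}}
\newcommand{\mW}{\mathbf{W}}\newcommand{\mS}{\mathbf{S}}\newcommand{\mO}{\mathbf{O}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}\newcommand{\mM}{\mathbf{M}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mv}{\mathbf{v}}\newcommand{\mw}{\mathbf{w}}\newcommand{\mk}{\mathbf{k}}
\newcommand{\mm}{\mathbf{m}}\newcommand{\zero}{\mathbf{0}}
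\newcommand{\mcD}{\mathcal{D}}\newcommand{\mcI}{\mathcal{I}}\newcommand{\mcM}{\mathcal{M}}
\newcommand{\pa}{\mathrm{pa}}\newcommand{\an}{\mathrm{an}}\newcommand{\ch}{\mathrm{ch}}
\newcommand{\N}{\mathbb{N}}

\title{Identification of Causal Graphs with Latents from\\ Logarithmically Many Hard Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments are the standard remedy when observation leaves causal structure ambiguous, and latent confounders make the remedy expensive. Conditional independence and do-calculus determine an equivalence class of graphs, and a design that always shrinks this class to one graph needs $\Omega(n)$ experiments on $n$ variables. These tools use only equalities between probabilities. We show that inequalities change the answer for unbounded count variables with unrestricted mechanisms. We give three inequality rules and prove that their converses hold on an open and dense subset of the data that a graph can generate. This is the sense in which faithfulness is typical in nonparametric models. Together with observational data, a family of hard interventions typically identifies every directed and bidirected edge if and only if it is strongly separating. Hence $\log_2 n+\frac12\log_2\log_2 n+O(1)$ interventions are necessary and sufficient. Another $O(\log n)$ interventions, chosen in one further round, identify all sets of variables that share a latent cause. This is all the structure that experiments on the observed variables can reveal. In contrast, no finite family of soft interventions typically identifies the graph, and on any fixed finite state space a non-adaptive design needs at least $n$ hard interventions.
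\end{abstract}

\section{Introduction}
Scientists who study a complex system want to know which variables act on which others, and which merely share a hidden cause. Causal discovery represents this knowledge by a graph and infers it from constraints that the graph places on data \cite{pearl2009,spirtes2001}. Graphs with the same constraints form an equivalence class, and experiments make the class smaller. Without latent variables, about $\log_2 n$ experiments reduce it to a single graph \cite{eberhardt2005}.

With latent variables, the known guarantees are much weaker. A logarithmic number of experiments recovers the ancestral relations \cite{kocaoglu2017}, but non-adaptive recovery of the direct causes by conditional independence (CI) tests takes $\Omega(n)$ experiments \cite{addanki2020}. Zhou, Elahi and Kocaoglu \cite{zhou2025} ask how much causal knowledge can be extracted from a collection of hard-interventional datasets. They characterize what follows from the \emph{do-constraints}, the invariances implied by do-calculus, and give a sound but incomplete algorithm whose output is a tuple of partially oriented graphs. They also ask for conditions under which hard interventions are more informative than soft ones.

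A graph imposes inequalities as well as equalities. Consider the opening example of \cite{zhou2025}, namely $\mcD_1=\{X\to Z\to Y,\ Z\leftrightarrow Y\}$ and the graph $\mcD_2$ obtained by adding $X\to Y$. Do-constraints separate them only after a hard intervention on $Z$. However, $\mcD_1$ obeys the instrumental inequality $\sum_y\sup_xP(y,z\mid x)\le1$ \cite{pearl1995}, which $\mcD_2$ can violate. On a fixed finite state space this is unreliable, since an open set of distributions of $\mcD_2$ satisfies the inequality. For unbounded counts the situation is different. Take any model of $\mcD_2$ in which $X$ has infinite support. Let $Z$ output $0$ with probability $\epsilon$, and independently let $Y$ copy $X$ with probability $\epsilon$. Infinitely many $y$ now contribute at least $\epsilon^2$ to the sum. The violation takes an arbitrarily small perturbation to create, and it survives all sufficiently small perturbations. It is therefore \emph{typical}.

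We show that the same holds for every feature of a causal graph, after only $O(\log n)$ experiments. The main difficulty lies with the confounders. Directed paths can imitate them, and noisy mediators can secretly tell a variable which experiment is running, so that it imitates them differently in each dataset. A small design cannot intervene on all these mediators. We derive an inequality that holds in spite of them. Our contributions are as follows.

\begin{itemize}
\item We prove that the converses of three inequality rules hold typically, for every graph and every family of targets that includes the observational one (Theorem~\ref{thm:typical}).
\item We characterize the families that typically identify all directed and bidirected edges, and find their minimum size (Theorem~\ref{thm:design}).
\item We give an algorithm that typically returns the whole causal structure, including confounders of any number of variables, from $O(\log n)$ hard interventions. This order is optimal. For the directed and bidirected edges it needs only $O(\log d)$ interventions, where $d\ge2$ bounds the degree (Theorem~\ref{thm:learn}).
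\item We show that these results fail for soft interventions and for fixed finite state spaces (Theorem~\ref{thm:soft} and Proposition~\ref{prop:finite}).
\end{itemize}
These are results about identifiability and consistency. They give no uniform bound on the sample size.

\textbf{Outline of the paper:} Section~\ref{sec:background} fixes the setting and reviews earlier work. Section~\ref{sec:rules} states the inequality rules, and Section~\ref{sec:typical} their converses. Section~\ref{sec:multi} constructs the experiments for larger confounders. Section~\ref{sec:learn} gives the algorithm, and Section~\ref{sec:compare} the impossibility results. All proofs are in Appendix~\ref{app:proofs}.

\section{Background and Related Works}
\label{sec:background}
\textbf{Causal graphs:} A causal graph is a directed acyclic graph (DAG) $\mcD=(\mV\cup\mL,\mE)$ with $n\ge2$ observed variables $\mV$ and finitely many latents $\mL$. As usual, latents have no parents \cite{evans2016}. The \emph{observable graph} $G$ is the subgraph induced on $\mV$. A set $\mS\subseteq\mV$ with $|\mS|\ge2$ is \emph{confounded} if some latent is a parent of all its members.

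The \emph{acyclic directed mixed graph} (ADMG) of $\mcD$ is $G$ with a bidirected edge for each confounded pair. Its \emph{skeleton} joins the pairs that have an edge of either kind. The \emph{mDAG} of $\mcD$ is $G$ with the list of all confounded sets \cite{evans2016}. Graphs with the same mDAG cannot be distinguished by observing and intervening on $\mV$ \cite{ansanelli2024}.

\textbf{Models and data:} Observed variables take values in $\N=\{0,1,\dots\}$. A model of $\mcD$ sets $X=f_X(\pa(X),U_X)$. Here $\pa(X)$ denotes the parents in $G$, and $U_X$ consists of the latent parents of $X$ and a private noise. The latents and noises are mutually independent. Their laws, their standard Borel state spaces and the measurable functions $f_X$ are arbitrary.

For a target $\mI\subseteq\mV$ and a configuration $\mv\in\N^{\mV}$, let $P_\mI^{\mv}$ be the law of $\mV$ in the \emph{setting} $do(\mI=\mv_\mI)$. The observational law is $P_\emptyset$. For a family $\mcI$ of targets, let $\mcM_\mcI(\mcD)$ be the set of tuples $(P_\mI^{\mv})_{\mI\in\mcI,\,\mv}$ generated by models of $\mcD$. Throughout, $\emptyset\in\mcI$. As in \cite{kocaoglu2017,addanki2020,zhou2025}, each nonempty target counts as one intervention.

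\textbf{Typicality:} A sequence of tuples converges if it converges in total variation in each setting. Equivalently, randomize the values of each target with a fixed distribution of full support, and use total variation between the resulting joint laws. A property is \emph{typical} for $\mcD$ if it holds on an open and dense subset of $\mcM_\mcI(\mcD)$. Open and dense sets are also used to justify faithfulness, particularly when there is no Lebesgue measure on the parameters \cite{boeken2024,lin2020}. See \cite{ibeling2021} for a related topological approach.

\textbf{Related works:} Interventional equivalence with latents was characterized through equality constraints in \cite{kocaoglu2019} for soft interventions and in \cite{zhou2025} for hard ones. Without latents, $O(\log\chi)$ experiments orient a skeleton of chromatic number $\chi$ \cite{hauser2014}. With latents, \cite{kocaoglu2017} uses $O(\min\{d\log^2n,\ell\}+d^2\log n)$ experiments, where $d$ is the degree and $\ell$ is the length of a longest directed path. Strongly separating families identify \emph{linear} models with latents \cite{hyttinen2012,hyttinen2013}. For general mechanisms, worst-case identification requires interventions on almost all variables at once \cite{eberhardt2013}.

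The closest result on larger confounders is due to Ansanelli, Wolfe and Spekkens \cite{ansanelli2024}. Using all $2^n$ targets, they show that different mDAGs generate different \emph{sets} of tuples. We use $O(\log n)$ targets and recover the mDAG from a \emph{single} typical tuple.

Inequality constraints are studied in \cite{pearl1995,kang2006,evans2012,finkelstein2021}. Our first rule follows from the e-separation argument of Evans \cite{evans2012}, and our second is Pearl's instrumental inequality applied to an experiment. Perfect correlation is a known witness of a common ancestor \cite{steudel2015}, and Finner's inequality \cite{finner1992} was applied to networks of independent sources in \cite{renou2019}. We borrow the mixing of mechanisms from \cite{boeken2024}. To our knowledge, the third rule and the typicality theorem are new.

\textbf{Notations:} Bold letters denote sets and configurations. We write $\ch(X)$ for the children and $\an(X)$ for the proper ancestors of $X$ in $G$, so $X\notin\an(X)$. The graph $\mcD_{\overline{\mK}}$ is $\mcD$ without the edges into $\mK$. A target \emph{separates $X$ from $Y$} if it contains $X$ and omits $Y$. A family is \emph{strongly separating} if it has such a target for every ordered pair. Finally,
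\[
\kappa(n)=\min\Big\{k:\tbinom{k}{\lfloor k/2\rfloor}\ge n\Big\}=\log_2n+\tfrac12\log_2\log_2n+O(1).
\]

\section{Combining Observational and Experimental Distributions through Inequalities}
\label{sec:rules}
Each of our rules turns a missing feature of the graph into an inequality. The rule for a missing confounder needs some preparation. Its purpose is to show that all members of a set $\mS$ have latent access to one unpredictable value $b$. Some members display $b$ in the observational data. Each of the others displays it only when one of its parents is set to a special value, which limits the opportunities to copy $b$ along directed edges.

\begin{definition}[Test Plan]
\label{def:plan}
Given $G$ and $\mcI$, a test plan for a set $\mS\subseteq\mV$ with $|\mS|\ge2$ consists of a subset $\mO\subseteq\mS$, an \emph{anchor} $A\in\mO$, and the following choices.
\begin{enumerate}
\item For each $Y\in\mS\setminus\mO$, a \emph{switch} $Z_Y\in\pa(Y)$ and a target $\mJ_Y\in\mcI$. We require that $Y\notin\an(A)$, that $Z_Y$ has no child in $\mO$, that $Z_Y\in\mJ_Y$, and that $A,Y\notin\mJ_Y$.
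\item For each $Y\in\mS$, a target $\mI_Y\in\mcI$ that omits $Y$ and contains $\mO_Y$. Here $\mO_Y=\mO\cap\an(Y)$ if $Y\in\mO$, and $\mO_Y=(\mO\cap\an(Y))\cup\{Z_Y\}$ otherwise.
\end{enumerate}
\end{definition}

Fix a plan and a value $t_Y\in\N$ for each $Y\in\mS\setminus\mO$. Let $\mv^b$ equal $b$ on $\mO$ and $0$ elsewhere. For $Y\in\mO$, put $\mv^{b,Y}=\mv^b$. For $Y\in\mS\setminus\mO$, obtain $\mv^{b,Y}$ from $\mv^b$ by changing $Z_Y$ to $t_Y$ and $Y$ to $b$. Define
\begin{align*}
\mQ_Y&=\{X\in\an(Y)\setminus\mI_Y:\pa(X)\cap\mO_Y\ne\emptyset\},&
\alpha_Y(b)&=P_{\mI_Y}^{\mv^{b,Y}}\big(Y=b\ \text{ or }\ \mQ_Y\ne\zero\big),\\
\mR_Y&=\ch(Z_Y)\setminus(\mJ_Y\cup\{Y\}),&
\beta_Y(b)&=P_{\mJ_Y}^{\mv^{b,Y}}\big(A=b\ne Y\ \text{ or }\ \mR_Y\ne\zero\big).
\end{align*}
The second line applies only to $Y\notin\mO$. An event such as $\mQ_Y\neq\zero$ means that some member of the set is nonzero.

\begin{proposition}[Inequality rules]
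\label{prop:rules}
Every tuple in $\mcM_\mcI(\mcD)$ satisfies the following.

\emph{Rule 1 (see-see):} Let $\{X\},\{Y\},\mW,\mK\subseteq\mV$ be disjoint, with $X\indep Y\mid\mW,\mK$ in $\mcD_{\overline{\mK}}$. Let $\mathcal T$ be a finite set of triples $(x,y,\mw)$ in which distinct triples with the same $\mw$ differ in both $x$ and $y$. Then, for every $\mk$,
\[
\sum_{\mw}\Big(\sum_{x,y:\,(x,y,\mw)\in\mathcal T}\sqrt{P_\emptyset(x,y,\mw,\mk)}\Big)^2\le1 .
\]

\emph{Rule 2 (do-do):} Let $\mI\in\mcI$ separate $X$ from $Y$, and suppose $X\to Y$ is absent. If $\mv_1,\dots,\mv_N$ agree outside $\{X,Y\}$ and have distinct values of $Y$, then
\[
\sum_{i=1}^NP_\mI^{\mv_i}(\mV=\mv_i)\le1 .
\]

\emph{Rule 3 (do-see):} Suppose $\mS$ is not confounded, and let $s=|\mS|\ge2$. For every test plan for $\mS$ in $G$, all values $t_Y$, and every finite $F\subset\N$,
\[
\sum_{b\in F}\Big(P_\emptyset(\mv^b)-\sum_{Y\in\mS\setminus\mO}\beta_Y(b)\Big)\le(s+1)\Big(\sum_{b\in F}\ \prod_{Y\in\mS}\alpha_Y(b)^{1/(s-1)}\Big)^{1/3}.
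\]
\end{proposition}

To read Rule 3, take $\mV=\mS=\mO=\{X,Y\}$ with $X\to Y$. The rule bounds the observed probability that $X=Y\in F$ in terms of $\sum_{b\in F}P(X=b)\,P(Y=b\mid do(X=b))$. If $Y$ rarely follows an imposed value of $X$, it cannot often match the natural value without a confounder. The general rule shows that this conclusion survives the presence of other variables, however they are connected to $X$ and $Y$.

\section{Typical Identifiability}
\label{sec:typical}
A \emph{test} is one of the three rules with its variables and targets specified. For Rule 3 this means a test plan in $G$. The \emph{premise} of a test is its graphical condition: a d-separation, a missing edge, or an unconfounded set. A test \emph{fires} if its inequality is violated for some choice of values. There are finitely many tests, and a test with a true premise never fires. Learning requires the converse, just as the algorithm of \cite{zhou2025} requires the converse of the do-constraints.

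\begin{definition}[Inequality-faithful]
A tuple in $\mcM_\mcI(\mcD)$ is inequality-faithful to $\mcD$ if every test whose premise is false in $\mcD$ fires.
\end{definition}

\begin{theorem}
\label{thm:typical}
For every $\mcD$ and $\mcI$, the inequality-faithful tuples are open and dense in $\mcM_\mcI(\mcD)$.
\end{theorem}

Mixing a little geometric noise into each mechanism shows that tuples with full support on the non-intervened variables are dense. The theorem therefore holds within that class too, and does not depend on deterministic relations in the data.

Rule 1 uses only $P_\emptyset$, although its premise concerns the graph after an intervention on $\mK$. This gives an immediate consequence.

\begin{corollary}
A typical observational distribution determines, for every $\mK\subseteq\mV$, all d-separations $X\indep Y\mid\mW,\mK$ among observed variables in $\mcD_{\overline{\mK}}$. Taking $\mK=\mV\setminus\{X,Y\}$, it determines the skeleton of the ADMG.
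\end{corollary}

We next characterize the families that determine the whole ADMG.

\begin{definition}
\label{def:identify}
A family of experiments \emph{typically identifies the ADMG} if there is one map from tuples to graphs that, for every $\mcD$ on $\mV$, returns the ADMG of $\mcD$ on an open and dense subset of the tuples generated by $\mcD$.
\end{definition}

\begin{theorem}
\label{thm:design}
For a family $\mcI$ of hard interventions containing $\emptyset$, the following are equivalent.
\begin{enumerate}
\item $\mcI$ typically identifies the ADMG.
\item $\mcM_\mcI(\mcD)\ne\mcM_\mcI(\mcD')$ whenever $\mcD$ and $\mcD'$ have different ADMGs.
\item $\mcI$ is strongly separating.
\end{enumerate}
The smallest such family has exactly $\kappa(n)$ nonempty targets.
\end{theorem}

In particular, the $n$ single-variable interventions suffice. For the directed edges, we can also prove a statement with probability one.

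\begin{proposition}
\label{prop:random}
Fix the laws of the latents and noises. Draw the functions $f_X(\mathbf{p},\cdot)$ independently for all $X$ and all parent configurations $\mathbf p$, from laws $\pi_X$ that do not depend on $\mathbf p$. Suppose that, for every $c\in\N$ and $\eta>0$, $\pi_X$ gives positive probability to the functions $f$ with $\Pr(f(U_X)=c)>1-\eta$. Then almost surely every Rule 2 test of an edge of $G$ fires. Hence $\kappa(n)$ hard interventions recover $G$ almost surely.
\end{proposition}

The hypothesis holds, for example, when the latents are countable and the rows of each conditional probability table are independent draws from one prior of full support.

\section{Confounders of Three or More Variables}
\label{sec:multi}
An ADMG does not distinguish one common cause of three variables from three pairwise common causes. Rule 3 does, provided that $\mcI$ supports a test plan. The simplest plan takes $\mO=\mS$, but it needs $n-1$ targets when $G$ is complete and $\mS=\mV$. With switches, logarithmically many targets serve all sets at once.

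\begin{proposition}
\label{prop:plans}
Suppose that $\mcI$ separates $X$ from $Y$ for every edge $X\to Y$ of $G$. One can add at most $\lceil128\ln(2n^3)\rceil$ targets, depending only on $G$, so that every $\mS\subseteq\mV$ with $|\mS|\ge2$ has a test plan.
\end{proposition}

The proof chooses the anchor so that the variables without a usable switch lie in two sets determined by the anchor alone. Only $O(n^3)$ requirements remain, and a suitable random target meets each with constant probability. We have not optimized the constant.

\section{Learning from Violated Inequalities}
\label{sec:learn}
\subsection{Learning Objective}
The objective is the mDAG of $\mcD$, a single structure with no undetermined marks. By the result of \cite{ansanelli2024} recalled in Section~\ref{sec:background}, no finer objective is attainable.

\subsection{The Learning Algorithm}
Algorithm~\ref{alg} observes the system and then runs two rounds of experiments. It makes all free choices by fixed rules. Rule 3 depends on the observable graph, so directed edges are learned before confounders. Any proper coloring may be used in Phase II. Greedy coloring gives $\chi\le d+1$ for a skeleton of maximum degree $d$.

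\begin{algorithm}[ht]
\caption{Causal Discovery from Inequality Rules}
\label{alg}
\textbf{Phase I (skeleton).} Observe $P_\emptyset$. Join $X$ and $Y$ if the Rule 1 test with $\mW=\emptyset$ and $\mK=\mV\setminus\{X,Y\}$ fires.

\textbf{Phase II (directed edges).} Properly color the skeleton with $\chi$ colors and put $k=\kappa(\chi)$. Assign distinct $\lfloor k/2\rfloor$-element subsets of $\{1,\dots,k\}$ to the colors. For each $i\le k$, intervene on the variables whose subset contains $i$. For each ordered adjacent pair, add $X\to Y$ if a Rule 2 test for it fires. Call the result $G$.

\textbf{Phase III (bidirected edges).} For each adjacent pair, add $X\leftrightarrow Y$ if a Rule 3 test with $\mO=\mS=\{X,Y\}$ fires.

\textbf{Phase IV (larger confounders).} Run the additional experiments of Proposition~\ref{prop:plans}. Declare a set $\mS$ with $|\mS|\ge3$ confounded if the Rule 3 test of its plan fires.

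\textbf{Output:} $G$ and the confounded sets.
\end{algorithm}

\begin{theorem}
\label{thm:learn}
For every causal graph $\mcD$ there is a family $\mcI(\mcD)$ with the following properties. They hold for every model whose tuple is inequality-faithful, and hence on an open and dense subset of $\mcM_{\mcI(\mcD)}(\mcD)$.
\begin{enumerate}
\item Algorithm~\ref{alg} requests exactly $\mcI(\mcD)$. It finds the ADMG of $\mcD$ after at most $\kappa(\chi)\le\kappa(n)$ interventions, and the mDAG after at most $\lceil128\ln(2n^3)\rceil$ more.
\item A version that uses finitely many samples almost surely returns the same output from some sample size on.
\end{enumerate}
Conversely, there is a graph for which every family of fewer than $\kappa(n)$ interventions leaves another mDAG with exactly the same set of tuples.
\end{theorem}

The lower bound applies even to an experimenter who chooses the targets knowing the true graph. Thus the cost of identifying the whole causal structure is $\Theta(\log n)$ interventions, the same order as without latents.

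\section{Comparison with Soft Interventions and Finite State Spaces}
\label{sec:compare}
A family of soft interventions assigns a label to each variable in each experiment. A model has one mechanism $f_X(\pa(X),U_X)$ for each variable and label, and the latents and noises have the same laws in all experiments. This covers designs that reuse an altered mechanism as well as those that do not. We use total variation in each experiment.

\begin{theorem}
\label{thm:soft}
For $n\ge3$, no finite family of soft interventions typically identifies the ADMG.
\end{theorem}

At the level of do-constraints, neither kind of intervention dominates the other \cite{zhou2025}. For typical count data, Theorems~\ref{thm:design} and~\ref{thm:soft} separate them sharply. Unbounded state spaces are also essential.

\begin{proposition}
\label{prop:finite}
Let $n\ge3$, and replace $\N$ by fixed finite state spaces with at least two values each. If $\mcI$ typically identifies the ADMG, then it has at least $n$ targets of size at least $n-2$.
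\end{proposition}

\section{Conclusion}
We determined how many hard interventions reveal the causal structure of typical count data with arbitrary latent confounding. Strongly separating families are exactly the designs that identify the ADMG, and $O(\log n)$ further experiments identify the mDAG. The improvement from linear to logarithmic comes from inequality constraints, whose converses are typical on unbounded state spaces. Appendix~\ref{app:limits} discusses what these results leave open.

\appendix
\section{Proofs}
\label{app:proofs}
Given a model, we run all settings on the same latents and noises. For a configuration $\mv$, define the event
\[
E_X(\mv)=\{f_X(\mv_{\pa(X)},U_X)=v_X\}.
\]
It depends only on $U_X$. Induction along a topological order gives
\begin{equation}
\label{eq:events}
P_\mI^{\mv}(\mV=\mv)=\Pr\Big(\bigcap_{X\notin\mI}E_X(\mv)\Big).
\end{equation}

\subsection{Proof for Proposition~\ref{prop:rules}}
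\textbf{Rule 1:} Let $Q$ be the law under $do(\mK=\mk)$. When the observational run has $\mK=\mk$, this intervention changes nothing. Together with the d-separation, this gives
\[
P_\emptyset(x,y,\mw,\mk)\le Q(x,y,\mw)=Q(\mw)Q(x\mid\mw)Q(y\mid\mw).
\]
For fixed $\mw$, no value $x$ or $y$ is repeated in $\mathcal T$. By Cauchy--Schwarz, the inner sum is at most $\sqrt{Q(\mw)}$. Squaring and summing over $\mw$ proves the rule.

\textbf{Rule 2:} The configurations agree on $\pa(Y)$ and differ at $Y$, so the events $E_Y(\mv_i)$ are disjoint. By \eqref{eq:events}, the $i$th term is at most $\Pr(E_Y(\mv_i))$.

\textbf{Rule 3:} We use the following case of Finner's inequality.

\begin{lemma}[\cite{finner1992}]
\label{lem:finner}
Let each of the events $H_1,\dots,H_s$ be determined by a subset of a finite collection of independent random variables. If every variable belongs to at most $r$ of these subsets, then $\Pr(\bigcap_jH_j)\le\prod_j\Pr(H_j)^{1/r}$.
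\end{lemma}

Define
\[
H_b=\bigcap_{X\in\mV}E_X(\mv^b),\qquad H_{b,Y}=E_Y(\mv^{b,Y}),\qquad C=\bigcap_{X\notin\mO,\ \pa(X)\cap\mO=\emptyset}E_X(\zero).
\]
The events $H_b$ are disjoint, are contained in $C$, and have probabilities $P_\emptyset(\mv^b)$. The event $C$ does not depend on $b$.

\emph{Step 1: $\Pr(H_b\setminus H_{b,Y})\le\beta_Y(b)$ for $Y\in\mS\setminus\mO$.} Take an outcome in $H_b\setminus H_{b,Y}$ and run the setting that defines $\beta_Y(b)$. It suffices to show that $\mR_Y=\zero$ implies $A=b\ne Y$. The set $\{A\}\cup\an(A)\cup\an(Y)$ is closed under taking parents and omits $Y$. We claim, by induction in topological order, that each member $X$ takes its value in $\mv^{b,Y}$.
\begin{itemize}
\item If $X\in\mJ_Y$, this value is imposed.
\item If $X\in\mR_Y$, then $X$ is a child of $Z_Y$, so $X\notin\mO\cup\{Z_Y,Y\}$. Its value in $\mv^{b,Y}$ is $0$, which it takes by assumption.
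\item Otherwise, neither $X$ nor any of its parents is $Z_Y$ or $Y$. Hence $E_X(\mv^{b,Y})=E_X(\mv^b)$, and this event holds on $H_b$.
\end{itemize}
Thus $A=b$, and the parents of $Y$ take their values in $\mv^{b,Y}$. Since $H_{b,Y}$ fails, $Y\ne b$. For $Y\in\mO$ we have $H_b\subseteq H_{b,Y}$ by definition.

\emph{Step 2: $\Pr(C\cap H_{b,Y})\le\alpha_Y(b)$ for $Y\in\mS$.} Take an outcome in $C\cap H_{b,Y}$, run the setting that defines $\alpha_Y(b)$, and suppose $\mQ_Y=\zero$. We claim that each $X\in\an(Y)$ takes its value in $\mv^{b,Y}$. For $X\in\mI_Y$ the value is imposed. Otherwise $X\notin\mO_Y$, so the required value is $0$. If $X\in\mQ_Y$, it takes this value by assumption. In the remaining case $X$ has no parent in $\mO_Y$, and hence none in $\mO$. Its parents are all $0$ by induction, and $C$ gives $X=0$. This proves the claim, and $H_{b,Y}$ now gives $Y=b$.

\emph{Step 3: removing $C$.} The event $C$ may depend on all the latents, so Lemma~\ref{lem:finner} does not apply to the events of Step 2. For $0<\delta\le1$, put $g_Y=\Pr(C\mid U_Y)$ and $\Gamma_Y=\{g_Y\ge\delta\}$. Both $\Gamma_Y$ and $H_{b,Y}$ are determined by $U_Y$. Therefore
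\[
\Pr(C\setminus\Gamma_Y)=\mathbb E[g_Y\mathbf 1_{g_Y<\delta}]\le\delta,\qquad
\delta\Pr(H_{b,Y}\cap\Gamma_Y)\le\mathbb E[g_Y\mathbf 1_{H_{b,Y}}]\le\alpha_Y(b).
\]
Since $\mS$ is not confounded, each latent or noise occurs in $U_Y$ for at most $s-1$ members $Y$ of $\mS$. Lemma~\ref{lem:finner} and $s/(s-1)\le2$ give
\[
\Pr\Big(\bigcap_{Y\in\mS}(H_{b,Y}\cap\Gamma_Y)\Big)\le\delta^{-2}\prod_{Y\in\mS}\alpha_Y(b)^{1/(s-1)}.
\]
An outcome in $H_b$ lies in this intersection, in some $H_b\setminus H_{b,Y}$, or in some $C\setminus\Gamma_Y$. Write $\rho=\sum_{b\in F}\prod_Y\alpha_Y(b)^{1/(s-1)}$. As the $H_b$ are disjoint,
\[
\sum_{b\in F}P_\emptyset(\mv^b)\le\sum_{b\in F}\sum_{Y\in\mS\setminus\mO}\beta_Y(b)+s\delta+\rho\delta^{-2}.
\]
If $0<\rho\le1$, take $\delta=\rho^{1/3}$. If $\rho=0$, let $\delta\to0$. If $\rho>1$, the rule is trivial. \qed

\subsection{Proof for Theorem~\ref{thm:typical}}
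For each choice of values, both sides of a rule are continuous in the tuple. The set on which a given test fires is therefore open. There are finitely many tests, so it suffices to show that this set is dense whenever the premise is false. Fix such a test and an arbitrary model $\theta$ of $\mcD$.

For the first two rules we mix $\theta$ with another model $\theta^*$ of $\mcD$. Each latent carries independent components for the two models. Each observed variable tosses a private coin and uses its mechanism from $\theta^*$ with probability $\epsilon$. In every setting, the resulting law is within $n\epsilon$ of that of $\theta$ in total variation, and is at least $\epsilon^n$ times that of $\theta^*$.

\textbf{Rule 1:} Suppose $X$ and $Y$ are d-connected given $\mW\cup\mK$ in $\mcD_{\overline{\mK}}$. Members of $\mK$ have no incoming edges there. Hence a connecting path avoids $\mK$, and each collider on it is in $\mW$ or has a descendant in $\mW$. At each collider outside $\mW$, insert a shortest directed path to $\mW$ followed by its reversal. We obtain a walk from $X$ to $Y$ that avoids $\mK$, on which an occurrence of a vertex is a collider exactly when the vertex is in $\mW$.

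Cut the walk at its colliders into pieces $\tau_1,\dots,\tau_m$. Each piece consists of two directed paths, one possibly trivial, from a top vertex outside $\mW$. In $\theta^*$, the top of $\tau_i$ draws $\xi_i$ uniformly from $\mathbb Z_N$, independently for each $i$. A vertex outside $\mW$ outputs the list of those $\xi_i$ for which it lies on $\tau_i$. A vertex in $\mW$ outputs the list of those $\xi_i-\xi_{i+1}$ for which it is the collider between $\tau_i$ and $\tau_{i+1}$. Every needed $\xi_i$ is drawn by the vertex itself or is listed by a parent. Encode lists as natural numbers, with the empty list as $0$, and output $0$ on invalid inputs.

In $\theta^*$ we have $\mK=\zero$. The value of $\mW$ records exactly the $m-1$ differences, $X$ determines $\xi_1$, and $Y$ determines $\xi_m$. The support $\mathcal T$ of $(X,Y,\mW)$ thus has $N^{m-1}$ values of $\mw$. Each occurs in $N$ triples of probability $N^{-m}$, which differ in both $x$ and $y$. For the mixture, the left side of Rule 1 with $\mk=\zero$ is at least
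\[
N^{m-1}\cdot N^2\epsilon^nN^{-m}=N\epsilon^n.
\]
This exceeds $1$ for large $N$.

\textbf{Rule 2:} Suppose $X\to Y$ is present. In $\theta^*$, let $Y$ copy $X$ and let every other variable output $0$. Let $\mv_i$ equal $i$ on $\{X,Y\}$ and $0$ elsewhere. For the mixture, each term in Rule 2 is at least $\epsilon^n$, so the test fires with $N>\epsilon^{-n}$.

\textbf{Rule 3:} Let a latent $L$ be a parent of every member of $\mS$, and fix the plan of the test. A basic neighborhood of the tuple of $\theta$ restricts finitely many settings. Choose $q$ at least as large as all values imposed in these settings. Increase it so that, in each of them, all variables are at most $q$ with probability at least $1-\epsilon$. Call values above $q$ \emph{large}. Choose distinct large values $t_Y$ for $Y\in\mS\setminus\mO$, and a set $F$ of $N$ other large values.

Add to $L$ an independent component $B$ that equals each $b\in F$ with probability $\epsilon/N$ and equals $0$ otherwise. Give each observed variable a private coin with heads probability $\epsilon$. The \emph{default} value of $X$ is $0$ on heads and $\min\{f_X(\pa(X),U_X),q\}$ on tails. Define new mechanisms as follows.
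\begin{itemize}
\item A variable in $\mO$ outputs $B$ if $B\ne0$, and its default otherwise.
\item A variable $X\notin\mO$ outputs $B$ if $X\in\mS$ and $Z_X=t_X$. Failing that, it outputs $0$ if one of its observed parents is large, and its default otherwise.
\end{itemize}
This is a model of $\mcD$. In a restricted setting, its run agrees with that of $\theta$ if $B=0$, all coins are tails, and the original run has no large value. The two laws are therefore within $(n+2)\epsilon$, whatever $N$ is.

We now evaluate the test. No mechanism outputs a value $t_X$, so $Z_X=t_X$ can hold only when that value is imposed. In the observational run, $B=b$ and all heads give $\mV=\mv^b$. Hence $\sum_{b\in F}P_\emptyset(\mv^b)\ge\epsilon^{n+1}$.

In the settings that define $\alpha_Y(b)$ and $\beta_Y(b)$, no value $t_X$ with $X\ne Y$ is imposed. Each member of $\mQ_Y$, respectively $\mR_Y$, lies outside $\mO\cup\{Y\}$, is not intervened on, and has a parent set to a large value. It therefore outputs $0$. A variable that is not intervened on can equal $b$ only if $B=b$, which gives $\alpha_Y(b)\le1/N$. In the setting for $\beta_Y(b)$, the variable $Y$ outputs $B$, so $A=b$ implies $Y=b$. Thus $\beta_Y(b)=0$.

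The left side of Rule 3 is at least $\epsilon^{n+1}$, and the right side is at most $(s+1)N^{-1/(3(s-1))}$. The test fires for large $N$. \qed

\subsection{Proof for Theorem~\ref{thm:design}}
\textbf{(3 $\Rightarrow$ 1):} Every ordered pair has a Rule 2 test. On an inequality-faithful tuple, the tests that fire give exactly the edges of $G$. Every pair $\{X,Y\}$ also has a test plan with $\mO=\mS$: let $\mI_Y$ separate $X$ from $Y$, and let $\mI_X$ separate $Y$ from $X$. Since $G$ is known, these tests can be evaluated, and they give exactly the confounded pairs. Apply Theorem~\ref{thm:typical}.

\textbf{(1 $\Rightarrow$ 2):} Two open dense subsets of the same nonempty space intersect. A map cannot return two different ADMGs at a common point.

\textbf{(2 $\Rightarrow$ 3):} Suppose no target separates $X$ from $Y$. Let $\mcD_0$ have one latent parent of all variables and no other edge, and let $\mcD_0'$ add $X\to Y$. Given a model of $\mcD_0'$, move the noise of $X$ into the latent and let $Y$ compute the natural value of $X$ from the latent. This is a model of $\mcD_0$. It has the same tuple, because $X$ is intervened on only when $Y$ is. The reverse inclusion is immediate, so $\mcM_\mcI(\mcD_0)=\mcM_\mcI(\mcD_0')$.

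Finally, targets $\mI_1,\dots,\mI_k$ are strongly separating exactly when the $n$ sets $\{i:X\in\mI_i\}$ are pairwise incomparable. By Sperner's theorem, this is possible exactly when $\binom{k}{\lfloor k/2\rfloor}\ge n$. This last step is classical; see \cite{hyttinen2013}. \qed

\subsection{Proof for Proposition~\ref{prop:random}}
Fix an edge $X\to Y$ and a target $\mI$ that separates $X$ from $Y$. Let $\mW=\mV\setminus(\{X\}\cup\ch(X)\cup\ch(Y))$. Write $\mv(x,y,\mw)$ for the configuration with the indicated values on $X,Y,\mW$ and $0$ elsewhere. The event $\bigcap_{Z\in\mW}E_Z(\mv(x,y,\mw))$ does not depend on $x$ or $y$, and these events partition the probability space as $\mw$ varies. Condition on the mechanisms of $\mW$, and fix $\mw$ for which the event has probability $p>0$.

Call $Z$ \emph{good} at $(x,y)$ if $\Pr(E_Z(\mv(x,y,\mw)))>1-p/(2n)$. Whether all members of $\ch(Y)\setminus\ch(X)$ are good depends only on $y$. These events are independent across $y$ and have the same positive probability, so almost surely infinitely many of them occur. For each fixed $y$, the events that all members of $\ch(X)$ are good are independent across $x$ and have the same positive probability. Almost surely one of them occurs for every $y$.

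Hence, for infinitely many $y$, there is an $x$ at which all of $\ch(X)\cup\ch(Y)$ are good. By \eqref{eq:events} and a union bound, each such configuration contributes at least $p/2$ to Rule 2. The test therefore fires. \qed

\subsection{Proof for Proposition~\ref{prop:plans}}
For $A\in\mV$, define
\[
\mT(A)=\{X:\pa(X)=\pa(A)\},\qquad \mT'(A)=\{X:A\in\pa(X)\subseteq\pa(A)\cup\{A\}\}.
\]
The distinct sets $\mT(A)$ partition $\mV$. The sets $\mT'(A)$ are pairwise disjoint: a common member of $\mT'(A)$ and $\mT'(A')$ with $A\neq A'$ would make $A$ and $A'$ parents of each other. Call these sets and all singletons \emph{cells}. Every variable lies in at most three cells.

\textbf{The targets:} Consider a triple $(A,Y,Z)$ with $Z\in\pa(Y)\setminus(\pa(A)\cup\{A\})$. Then $Y\notin\mT(A)\cup\mT'(A)\cup\{Z\}$. We require
\begin{enumerate}
\item[(a)] a target that contains $\mT(A)\cup\mT'(A)\cup\{Z\}$ and omits $Y$;
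\item[(b)] a target that contains $Z$ and omits $A$ and $Y$.
\end{enumerate}
Select each cell independently with probability $1/2$ and take the union. Requirement (a) holds if three specified cells are selected and the cells containing $Y$ are not. This has probability at least $2^{-6}$. Requirement (b) holds if $\{Z\}$ is selected and the cells containing $A$ or $Y$ are not. This has probability at least $2^{-7}$.

After $m=\lceil128\ln(2n^3)\rceil$ independent draws, some requirement is unmet with probability at most $2n^3(1-2^{-7})^m<1$. Fix $m$ targets that meet all of them.

\textbf{The plans:} Given $\mS$, choose $A\in\mS$ to minimize $(|\an(A)|,|\pa(A)|)$ lexicographically. No member of $\mS$ lies in $\an(A)$, since it would have fewer ancestors. No $Y\in\mS$ has $\pa(Y)\subsetneq\pa(A)$, since it would have no more ancestors and fewer parents. Put $\mO=\mS\cap(\mT(A)\cup\mT'(A))$, which contains $A$.

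Let $Y\in\mS\setminus\mO$, and suppose $\pa(Y)\subseteq\pa(A)\cup\{A\}$. As $Y\notin\mT'(A)$, we have $A\notin\pa(Y)$. As $Y\notin\mT(A)$, it follows that $\pa(Y)\subsetneq\pa(A)$, which was excluded. So $Y$ has a parent $Z_Y$ outside $\pa(A)\cup\{A\}$, and this parent has no child in $\mO$. Requirements (a) and (b) for $(A,Y,Z_Y)$ supply $\mI_Y$ and $\mJ_Y$.

If $Y\in\mS\cap\mT(A)$, then $\an(Y)=\an(A)$, so $\mO_Y=\emptyset$ and we take $\mI_Y=\emptyset$. If $Y\in\mS\cap\mT'(A)$, then $\an(Y)=\an(A)\cup\{A\}$, so $\mO_Y=\{A\}$. In this case $A\to Y$ is an edge, and the original family supplies $\mI_Y$. \qed

\subsection{Proof for Theorem~\ref{thm:learn}}
Let $\mcI(\mcD)$ be the family requested when each test fires exactly if its premise is false. It depends only on $\mcD$. By Proposition~\ref{prop:rules}, the tests behave in this way on every inequality-faithful tuple.

Latents have no parents, so the premise of the Phase I test holds exactly when $X$ and $Y$ are nonadjacent in the ADMG. Phase I thus returns the skeleton. Adjacent variables receive incomparable subsets in Phase II, so each is separated from the other. As in the proof of Theorem~\ref{thm:design}, Phases II and III return the ADMG. Proposition~\ref{prop:plans} then applies, and Phase IV returns the remaining confounded sets. Theorem~\ref{thm:typical} gives openness and density.

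For the sample version, enumerate the countably many probabilities that occur in any rule, over all DAGs, targets and values. At stage $m$, consider the first $m$ of them. Estimate each one whose target has been requested from $m$ independent samples. Let a test fire if some inequality involving only estimated probabilities fails at all values in $[0,1]$ within $m^{-1/3}$ of the estimates. If Phase II produces a cycle, return any graph.

By Hoeffding's inequality, some estimate is off by more than $m^{-1/3}$ with probability at most $2m\exp(-2m^{1/3})$. These bounds are summable, so almost surely all estimates are accurate from some stage on. After that stage no test with a true premise fires. Every required test with a false premise has a fixed strict violation, which is eventually detected by continuity. Applying this to the phases in order proves part 2.

For the converse, take the graph $\mcD_0$ from the proof of Theorem~\ref{thm:design}. A family with fewer than $\kappa(n)$ nonempty targets fails to separate some $X$ from some $Y$. Adding $X\to Y$ then leaves the set of tuples unchanged. \qed

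\subsection{Proof for Theorem~\ref{thm:soft}}
This proof and the next use the same observation. Suppose two graphs with different ADMGs generate the same nonempty set of tuples inside some open set. Then any open dense subsets of their tuples intersect there, and Definition~\ref{def:identify} fails.

Let $\mcD$ consist of $X\to M\to Y$, a latent parent of all three, and isolated other variables. Let $\mcD'$ add $X\to Y$. Suppose there are $k$ experiments, and put $\eta=1/(2k^3)$. Consider the tuples in which every value of $X$ and every value of $M$ has probability less than $\eta$ in every experiment. This set is open and contains tuples of $\mcD$. Every tuple of $\mcD$ is a tuple of $\mcD'$, and we show the converse inside this set. The idea is to make the value of a mediator reveal the regime, as in the proof that instruments for continuous treatments are untestable \cite{gunsilius2021}.

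Take a model of $\mcD'$ with such a tuple. Let $U$ collect the latent and the noises of $X,M,Y$. For each label $a$ of $X$ used in the design, let $T_a(U)$ be the set of tagged values $(X,x)$ and $(M,m)$ that occur in the experiments where $X$ has label $a$. It has at most $k+1$ elements, and contains any fixed element with probability at most $k\eta$.

\emph{The sets $T_a$ can be coupled to be pairwise disjoint.} They take countably many values, so the set of their couplings is compact in total variation. Choose a coupling $\gamma$ that minimizes the expected number of intersecting pairs. Suppose a point $t$ of its support has an entry $t_a$ that meets another entry. For $t'$ drawn from $\gamma$, the probability that $t'_a$ meets some $t_c$, or that $t_a$ meets some $t'_c$, with $c\ne a$, is at most
\[
2(k-1)(k+1)k\eta<1.
\]
Choose a support point $t'$ for which neither happens. Move equal positive mass from $t$ and $t'$ to the two points obtained by exchanging their $a$th entries. This preserves the marginals and lowers the objective, a contradiction.

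Sample the disjoint sets from $\gamma$. For each $a$, sample $U_a$ from the law of $U$ conditioned on the sampled value of $T_a$. Each $U_a$ has the law of $U$. Use $(U_a)_a$ as the latent of $\mcD$, with the following mechanisms.
\begin{itemize}
\item Under label $a$, the variable $X$ applies its original mechanism to $U_a$.
\item $M$ finds the unique $a$ with $(X,x)\in T_a(U_a)$, and applies the original mechanism for its own label to $x$ and $U_a$.
\item $Y$ finds the unique $a$ with $(M,m)\in T_a(U_a)$, recomputes $x$ from $a$ and $U_a$, and applies the original mechanism for its own label.
\end{itemize}
On other inputs the mechanisms output $0$. An experiment in which $X$ has label $a$ reproduces the original run on $U_a$, so the tuple is unchanged. \qed

\subsection{Proof for Proposition~\ref{prop:finite}}
Fix distinct $X,Y$ and put $\mM=\mV\setminus\{X,Y\}$. Suppose no target contains $\mM$ and omits $Y$. Let $\mcD'$ have a complete observable graph with $X$ first and $Y$ last, and one latent parent of all variables. Let $\mcD$ omit $X\to Y$. Both generate the \emph{uniform tuple}, in which the non-intervened variables are independent and uniform. We show that every tuple $P$ of $\mcD'$ close to it is generated by $\mcD$.

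Let $r$ be the table of responses of $X$ and the members of $\mM$ to all their parent configurations. The marginals of $P$ on $\mV\setminus\{Y\}$ are a linear function of the law $\mu$ of $r$. The uniform law $\mu_0$ is interior to the simplex, and an affine map is open onto its image. We may therefore choose $\mu$ to reproduce these marginals, with $\mu\to\mu_0$ as $P$ tends to the uniform tuple.

Fix a value $\mm$ of $\mM$. For $Z\in\mM$, let $z_{x,Z}(r)$ indicate that $Z$ responds with $m_Z$ to the parent values in $(x,\mm)$. Let $z_x(r)$ indicate that $X$ responds with $x$. For each target $\mI$ that omits $Y$, put
\[
e_{\mI,x}=z_x^{\,\mathbf 1[X\notin\mI]}\prod_{Z\in\mM\setminus\mI}z_{x,Z}.
\]
Since $X$ is a parent of every $Z\in\mM$, the $z_{x,Z}$ can be assigned arbitrary binary values, independently of the response of $X$. The product is nonempty, so as a monomial it determines $x$ and $\mM\setminus\mI$. Also, $1$ and $z_x$ are linearly independent. Hence the functions $e_{\mI,x}$ are linearly independent, and their Gram matrix under $\mu$ has a bounded inverse near $\mu_0$.

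Let $Y$ have $q$ values. For each $y$ there is a unique $g_{\mm,y}$ in the span of the $e_{\mI,x}$ such that
\[
\mathbb E_\mu\big[e_{\mI,x}\,(1/q+g_{\mm,y})\big]=P_\mI^{(x,\mm,y)}(x,\mm,y)\qquad\text{for all such }\mI\text{ and all }x .
\]
Summing over $y$ and using uniqueness gives $\sum_yg_{\mm,y}=0$. Moreover, $g_{\mm,y}\to0$ as $P$ tends to the uniform tuple. Thus $1/q+g_{\mm,\cdot}(r)$ is a probability distribution. Let the latent be $r\sim\mu$, and let $Y$ sample from this distribution given $\mm$ and $r$. This is a model of $\mcD$. It reproduces $P$ by the display for targets that omit $Y$, and by the choice of $\mu$ for the others.

Typical identification therefore requires $\mV\setminus\{Y\}\in\mcI$ or $\mV\setminus\{X,Y\}\in\mcI$ for every ordered pair. If exactly $j$ variables $Y$ have $\mV\setminus\{Y\}\notin\mcI$, this forces at least $(n-j)+j(n-j)+\binom j2\ge n$ targets of size at least $n-2$. \qed

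\section{Limitations and Future Work}
\label{app:limits}
\paragraph{Limitations:} Apart from Proposition~\ref{prop:random}, typicality here is topological. A particular parametric family of count models can lie entirely in the exceptional set. The perturbation for Rule 3 is small in total variation of the randomized experiments, but it is not uniformly small over all imposed values. The violations we construct have mass as small as $\epsilon^{n+1}$ and involve many values, so detecting them may take very large samples. Phase IV examines exponentially many sets. We also do not characterize what an arbitrary family that is not strongly separating identifies.

\paragraph{Future Work:} It remains to determine whether $O(\log n)$ targets chosen in advance typically identify the mDAG, and which natural priors make the confounders identifiable with probability one. A quantitative form of inequality-faithfulness for sparse graphs would be the first step toward useful sample bounds.

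\end{document}
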